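# Value-at-Risk constraints at high confidence levels in incomplete markets: reversal and amplification of the Basak–Shapiro effect in Heston's model with leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a power-utility investor with a Value-at-Risk constraint on terminal wealth in Heston's model, where variance risk is not traded. In a complete market, such an investor is poorer in the worst states than an unconstrained one. We show that incompleteness can reverse this effect. We assume a negative, imperfect correlation, sufficiently strong mean reversion, Feller's condition, and an initial capital above the discounted threshold. As the permitted shortfall probability $\varepsilon$ tends to zero, the optimal wealth in the loss states follows a power law in $\varepsilon$. We identify its exponent as a min–max of Riccati solutions. For all sufficiently long horizons, the ratio of constrained to unconstrained mean wealth in the worst $\varepsilon$-fraction of outcomes tends to infinity. For all sufficiently short horizons, it tends to zero. The three-year base case of Escobar-Anel, Havrylenko and Zagst belongs to the first regime.

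## 1. Introduction

This paper determines how a Value-at-Risk (VaR) constraint with a high confidence level changes an investor's worst outcomes when volatility cannot be hedged. The question matters for banks and insurers because VaR limits the probability of a shortfall and ignores its size. Basak and Shapiro (2001) showed that, in a complete market, a constrained investor finances compliance by accepting larger losses in the worst states. This *Basak–Shapiro effect* is a standard argument against VaR regulation. We prove that it depends on completeness. In the model of Heston (1993), under the parameter condition (H) of Section 2 and as the shortfall probability tends to zero, the effect is reversed by an unbounded factor at long horizons. At short horizons it is amplified by an unbounded factor.

Our starting point is Escobar-Anel, Havrylenko and Zagst (2025), who pose the constrained problem in the incomplete Heston market. Following Kraft and Steffensen (2013), they seek its solution as a derivative on the optimal unconstrained wealth. We instead compare the constrained investor with a portfolio insurer, and we use the Riccati function of the unconstrained problem for a whole range of powers, including powers above one. Splitting wealth into its excursions from the threshold bounds the value of being allowed to fail. An explicit long–short position attains the exponent in that bound. This value then determines the wealth in the loss states.

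Among the closest works, Chen, Nguyen and Stadje (2018) solve a VaR problem in a Heston market that is completed by a derivative. Cuoco, He and Isaenko (2008) show that the adverse effect disappears when the limit is continuously re-evaluated, and Leippold, Trojani and Vanini (2006) study such limits with a stochastic opportunity set. Nguyen and Stadje (2020) obtain prudent behavior under VaR for the equity holders of a participating insurance contract. We keep both the objective and the static constraint of Basak and Shapiro and change only the market. We know of no earlier result that gives the tail exponent or the reversal in this setting.

Our results are asymptotic. They do not decide the comparison at a given level such as $\varepsilon=1\%$, and they do not cover nonnegative correlation.

Several tools come from the wider literature. Concavification is classical; see Carpenter (2000). Bichuch and Sturm (2014) justify it in incomplete markets when the dual optimizer has no atoms, whereas we give a direct argument for our problem. The link between power utility and small probabilities is known from long-horizon large deviations; see Pham (2003) and Hata, Nagai and Sheu (2010). The tail of the unconstrained wealth follows from moment explosions as in Andersen and Piterbarg (2007), together with a Tauberian theorem of Benaim and Friz (2008).

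Section 2 states the problem and the main theorem. Section 3 applies the theorem to the Basak–Shapiro effect, Section 4 evaluates a standard parameter set, and Section 5 concludes. Appendix A treats unconstrained problems, Appendix B proves the main theorem, and Appendix C compares the two exponents.

## 2. The constrained problem and its solution in the loss states

The filtration is generated by independent Brownian motions $W^1,W^2$ and satisfies the usual conditions. The investor trades a bank account with constant rate $r$ and a stock with dynamics

$$
\begin{aligned}
dS_t&=S_t\big[(r+\lambda v_t)\,dt+\sqrt{v_t}\,dW^1_t\big],\\
dv_t&=\kappa(\theta-v_t)\,dt+\sigma\sqrt{v_t}\,\big(\rho\,dW^1_t+\bar\rho\,dW^2_t\big).
\end{aligned}
$$

Here $\lambda,\kappa,\theta,\sigma,v_0>0$ and $\bar\rho=\sqrt{1-\rho^2}$. A *wealth process* satisfies

$$dX_t=rX_t\,dt+\alpha_t\big(\lambda v_t\,dt+\sqrt{v_t}\,dW^1_t\big)$$

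for a progressively measurable $\alpha$ with $\int_0^T\alpha_t^2v_t\,dt<\infty$ a.s. Let $\mathcal X$ be the set of nonnegative wealth processes starting at $x_0$.

The utility function is $U(x)=x^\gamma/\gamma$ with $\gamma\in(-\infty,0)\cup(0,1)$. For a threshold $K>0$, the problem is

$$
\mathcal V(\varepsilon)=\sup\big\{\mathbb E\,U(X_T):X\in\mathcal X,\ \mathbb P(X_T<K)\le\varepsilon\big\}.\tag{PC}
$$

The case $\varepsilon=0$ is portfolio insurance. We write $Y^*$ for the optimal unconstrained wealth with capital $x_0$. Throughout, we assume

$$
-1<\rho<0,\qquad \lambda\sigma<2\kappa|\rho|,\qquad 2\kappa\theta>\sigma^2,\qquad x_0>Ke^{-rT}.\tag{H}
$$

A number $M>0$ is a *Lagrange multiplier* if the solution to (PC) also maximizes $\mathbb E[U(X_T)-M1_{\{X_T<K\}}]$ over $\mathcal X$. The function

$$g(x)=U(x)+U'(x)(K-x)-U(K)$$

decreases from $\infty$ to $0$ on $(0,K)$, and $g(x)\sim Kx^{\gamma-1}$ as $x\downarrow0$. We define $k(M)\in(0,K)$ by $g(k(M))=M$.

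We measure wealth in the worst states by the quantile function $F_X^{-1}$ and by the tail mean

$$\mathrm{TM}_\varepsilon(X)=\frac1\varepsilon\int_0^\varepsilon F_X^{-1}(u)\,du.$$

Up to sign, this is the Expected Shortfall.

For $p\ne1$, let $b_p$ solve the Riccati equation of the unconstrained problem with power $p$:

$$
b_p'(\tau)=\frac{\sigma^2}{2}b_p^2-\kappa b_p+\frac{p}{2(1-p)}(\lambda+\sigma\rho b_p)^2,\qquad b_p(0)=0.\tag{2.1}
$$

For powers $q>1$ the solution is negative and may explode. We set it to $-\infty$ from the explosion time on. With $\mathcal P=(0,1)\cap[\gamma,1)$, define

$$
\psi(s)=\frac{2\kappa}{\sigma^2(1-e^{-\kappa s})},\qquad
\chi(\psi,\tau)=\sup_{p\in\mathcal P,\ q>1}\ \min\Big\{\frac pq,\ \frac{\psi-b_p(\tau)}{\psi-b_q(\tau)}\Big\},
$$

$$
\chi_T=\inf_{0<s<T}\chi\big(\psi(s),T-s\big),\qquad n_c=n_c(T)=\frac1{1-\chi_T}.\tag{2.2}
$$

The following theorem is our main result.

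**Theorem 2.1 (Optimal wealth in the loss states).** *Assume (H). Then $1<n_c<\infty$. For all sufficiently small $\varepsilon>0$, Problem (PC) has a unique optimal terminal wealth $X^\varepsilon_T$ and a Lagrange multiplier $M_\varepsilon$. With $k_\varepsilon=k(M_\varepsilon)$,*

$$\mathbb P(X_T^\varepsilon<K)=\mathbb P(0<X_T^\varepsilon\le k_\varepsilon)=\varepsilon.$$

*As $\varepsilon\downarrow0$, for any choice of the multipliers,*

$$
\mathcal V(\varepsilon)-\mathcal V(0)=\varepsilon^{1-1/n_c+o(1)},\qquad M_\varepsilon=\varepsilon^{-1/n_c+o(1)}.\tag{2.3}
$$

*Moreover, $k_\varepsilon$, $\mathrm{TM}_\varepsilon(X^\varepsilon_T)$ and $F^{-1}_{X^\varepsilon_T}(u\varepsilon)$, for each fixed $u\in(0,1)$, are all of the form*

$$
\varepsilon^{\frac1{(1-\gamma)n_c}+o(1)}.\tag{2.4}
$$

*Proof.* See Appendix B. ∎

**Remarks to Theorem 2.1**

1. Formula (2.2) describes a trade. An investor whose wealth has fallen to the discounted threshold waits until time $s$. If the variance is then very high, an event whose exponential rate is $\psi(s)$, she buys one portfolio and sells another. The powers $p$ and $q$ govern the two positions.
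2. The exponent $n_c$ does not depend on $x_0,K,r,\theta$ or $v_0$. It is the same for all $\gamma<0$.
3. The proof also shows that, under (H), the optimal portfolio insurer reaches the discounted threshold before any given positive time with positive probability (Lemma B.3).

## 3. Application of Theorem 2.1 to the Basak–Shapiro effect

In a complete market with an atomless pricing kernel, the solution under a binding constraint is $D(y_0Y^*_T/x_0)$, where

$$D(y)=y+(K-y)1_{\{k<y\le K\}}$$

for suitable $y_0$ and $k$ (Basak and Shapiro, 2001). Since $y\le D(y)\le y+K$, the budget equation gives

$$
1-\frac{Ke^{-rT}}{x_0}\ \le\ \frac{\mathrm{TM}_\varepsilon(X^\varepsilon_T)}{\mathrm{TM}_\varepsilon(Y^*_T)}=\frac{y_0}{x_0}\ <\ 1.\tag{3.1}
$$

To make the same comparison in our market, we need the tail of $Y^*_T$. For $n\ge1$, consider

$$
B'=\frac{\sigma^2}2B^2-\mu B+\frac{w^2}2,\qquad B(0)=0,\tag{3.2}
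$$

with the time-dependent coefficients

$$
\mu=\kappa+n\lambda\sigma\rho-n\sigma^2\bar\rho^2b_\gamma,\qquad w^2=n(n-1)\big(\lambda^2+\sigma^2\bar\rho^2b_\gamma^2\big).
$$

Let $n_u=n_u(T)$ be the smallest $n$ for which $B$ explodes at or before $T$. Proposition A.3 shows that

$$
\mathbb P(Y_T^*\le y)=y^{(1-\gamma)n_u+o(1)}\qquad(y\downarrow0).\tag{3.3}
$$

The comparison therefore depends on the order of $n_c$ and $n_u$.

**Proposition 3.1.** *Assume $-1<\rho<0$ and $\lambda\sigma<2\kappa|\rho|$. Then*

$$\inf_{T>0}n_c(T)>\lim_{T\to\infty}n_u(T)$$

*and*

$$
\limsup_{T\downarrow0}\lambda\sigma T\,n_c(T)\le2<\frac{2\arccos|\rho|}{\sqrt{1-\rho^2}}\le\liminf_{T\downarrow0}\lambda\sigma T\,n_u(T).
$$

*Proof.* See Appendix C. ∎

**Corollary 3.2 (Reversal and amplification).** *Assume (H). As $\varepsilon\downarrow0$,*

$$
\frac{\mathrm{TM}_\varepsilon(X^\varepsilon_T)}{\mathrm{TM}_\varepsilon(Y^*_T)}=\varepsilon^{\frac1{1-\gamma}\left(\frac1{n_c}-\frac1{n_u}\right)+o(1)},\qquad
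\frac{\mathbb P(X^\varepsilon_T\le k_\varepsilon)}{\mathbb P(Y^*_T\le k_\varepsilon)}=\varepsilon^{1-n_u/n_c+o(1)}.\tag{3.4}
$$

*There are $0<T_-\le T_+<\infty$, depending only on $\lambda,\kappa,\sigma,\rho,\gamma$, such that:*

1. *If $T>T_+$, the ratio of tail means tends to infinity, and*
$$
\frac{\mathbb E(k_\varepsilon-X_T^\varepsilon)^+}{\mathbb E(k_\varepsilon-Y_T^*)^+}\le\varepsilon^{1-n_u/n_c+o(1)}\longrightarrow0.\tag{3.5}
$$
2. *If $T<T_-$, the ratio of tail means tends to zero.*

*Proof.* See Appendix C. ∎

**Remarks to Corollary 3.2**

1. The quantity in (3.5) is the expected extreme loss used by Basak and Shapiro. In their complete market, the ratio is at least one.
2. Neither limit is compatible with (3.1). Suppose that a traded variance derivative completes the market, with an atomless pricing kernel and a finite unconstrained value. Then both phenomena disappear.
3. The corollary restricts the representation proposed by Escobar-Anel et al. (2025). Their payoff is written on $y_0Y_T^*/x_0$, and it is at most this underlying on the worst $\varepsilon$-fraction of states. Their budget equation keeps $y_0$ bounded and at least $x_0-Ke^{-rT}$. Hence, for $T>T_+$ and small $\varepsilon$, no such payoff with fixed strikes is optimal.
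4. Those authors update the strikes over time, but they fix the multiplier at time zero. By (A.4) below, their formula for it reduces to $k^{\gamma-1}(K-k_v)-(K^\gamma-k_v^\gamma)/\gamma$. Here $k$ is the $\varepsilon$-quantile of the underlying and $0\le k_v\le k$. This expression is at most $\varepsilon^{-1/n_u+o(1)}$. By (2.3), it is not a Lagrange multiplier for $T<T_-$ and small $\varepsilon$.

## 4. Numerical studies

### 4.1 Parameterization and procedure

We use the base case of Escobar-Anel et al. (2025):

$$\kappa=3.6129,\quad\theta=0.0291,\quad\sigma=0.3,\quad\rho=-0.4,\quad\lambda=1,$$

with $v_0=0.03$, $r=3\%$, $\gamma=-2$, $x_0=K=100$ and $T=3$. Condition (H) holds. We only need to evaluate closed-form bounds, which we do in the normalized units of Appendix C.

Here $\omega=12.043$. Case 1 of that appendix gives, for every horizon,

$$n_c\ge\tfrac12+\sqrt{\tfrac14+0.84\,\omega^2}>11.54.$$

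The function $\Gamma$ in (C.1) satisfies $\Gamma(-0.03)<-2/3$, so $-0.03<b_\gamma\le0$. Therefore, in (3.2),

$$\mu\le\bar\mu:=12.043-0.3748\,n,\qquad w^2\ge n(n-1).$$

If $d^2:=n(n-1)-\bar\mu^2>0$, comparison with the constant-coefficient equation shows that $B$ explodes within

$$\frac{\pi+2\arctan(\bar\mu/d)}{0.3\,d}\quad\text{years}.$$

### 4.2 Results

| Horizon $T$ | Trial value $n$ | Explosion before (years) | Resulting bound | $1-n_u/n_c$ exceeds |
|---|---|---|---|---|
| 3 | 10.5 | 2.89 | $n_u\le10.5$ | 0.09 |
| 5 | 9.7 | 4.93 | $n_u\le9.7$ | 0.15 |
| 10 | 9.3 | 9.83 | $n_u\le9.3$ | 0.19 |

For these parameters we may take $T_+=2.9$, so the base case lies in the reversal regime. Its loss ratio (3.5) is below $\varepsilon^{0.09}$ for all sufficiently small $\varepsilon$.

## 5. Conclusion

Under (H), we found the exact exponent of a VaR-constrained investor's wealth in the loss states of the incomplete Heston market, as the shortfall probability tends to zero. In this limit the constraint improves the worst outcomes at long horizons. At short horizons it worsens them by more than the complete-market bound (3.1) allows.

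We have not determined whether the two regimes are separated by a single critical horizon, or how small $\varepsilon$ must be for the asymptotic ordering to hold.

## Appendix A. Results on unconstrained problems

Discounting replaces $K$ by $Ke^{-rT}$ and multiplies utility by a positive constant. We therefore take $r=0$ and $x_0>K$ in all proofs. The letter $A$ denotes positive constants that may change from line to line, and $\mathbb E_t$ is conditional expectation. Put

$$
b^*=\frac{\lambda}{\sigma|\rho|},\qquad\psi_\infty=\frac{2\kappa}{\sigma^2},\qquad c^*=\kappa b^*-\frac{\sigma^2(b^*)^2}2.
$$

By (H), $b^*<\psi_\infty<\psi(s)$ and $c^*>0$. We also write

$$a_p(\tau)=\kappa\theta\int_0^\tau b_p,\qquad \pi_p(\tau)=\frac{\lambda+\sigma\rho b_p(\tau)}{1-p}.$$

We use three standard facts.

**(F1)** Given $v_t$, the variable $v_{t+s}$ is a Gamma mixture with rate $\psi(s)$. Its shape is $2\kappa\theta/\sigma^2$ plus a Poisson variable with mean $\psi(s)e^{-\kappa s}v_t$. Hence, uniformly for bounded $v_t$,

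$$\mathbb P_t(m\le v_{t+s}\le m+1)\ge e^{-\psi(s)m-o(m)}.$$

For $\psi_\infty\le\beta<\psi(s)$, the same transition law shows that $e^{\beta v}$ is a submartingale on $[0,s]$. Doob's inequality then gives $\mathbb E\sup_{t\le s}e^{\beta v_t}<\infty$ for every $\beta<\psi(s)$.

**(F2)** If $f_1,f_2$ are bounded and deterministic, the stochastic exponential of $\int\sqrt v\,(f_1dW^1+f_2dW^2)$ is a martingale. Indeed, Jensen's inequality and (F1) give Novikov's condition on short intervals, which suffices (Karatzas and Shreve, 1991, Corollary 3.5.14). In particular, $Z=\mathcal E(-\int\lambda\sqrt v\,dW^1)$ defines an equivalent measure $\mathbb Q$. Wealth processes are $\mathbb Q$-local martingales, and those bounded below are $\mathbb Q$-supermartingales.

**(F3)** Every sequence in $\mathcal X$ has forward convex combinations whose terminal values converge a.s. The limit is at most $X_T$ for some $X\in\mathcal X$ (Delbaen and Schachermayer, 1994, Lemma A1.1; Kramkov and Schachermayer, 1999, Proposition 3.1).

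Dots denote derivatives with respect to the power.

**Proposition A.1.** *Let $0<\tau\le T$.*

*(a) For $0<p<1$, $b_p$ increases with $\tau$ and lies in $(0,b^*)$. The function $p\mapsto\dot b_p(\tau)$ is positive and continuous on $[0,1)$, and it is unbounded as $p\uparrow1$.*

*(b) For $q>1$, $b_q$ is negative and decreases with $\tau$. It is finite exactly for $q>q^*(\tau)$, where $1<q^*(\tau)<q_0:=1/\bar\rho^2$ and $q^*$ is left-continuous. The map $q\mapsto\dot b_q(\tau)$ is a decreasing bijection from $(q^*(\tau),\infty)$ onto $(0,\infty)$.*

*(c) For $q>q^*(\tau)$ and $v>0$, with $A$ independent of $q,\tau,v$,*

$$
\frac{\dot b_q^2}{|\ddot b_q|}\le\frac{b^*-b_q}2,\qquad
\pi_q^2\min\Big\{\frac1{|\ddot b_q|},v\Big\}\le A\big(1+v^{1/3}\tau^{-2/3}\big).\tag{A.1}
$$

*Proof.* Let $\Gamma=p/(1-p)$. The right-hand side of (2.1) has the sign of $\Gamma$ at $b=0$ and equals $-c^*$ at $b=b^*$. This gives the stated ranges and the monotonicity in $\tau$.

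The function $\xi=1/(b^*-b_p)$ solves

$$
\xi'=\frac{\sigma^2}2(1+\Gamma\rho^2)+(\kappa-\sigma^2b^*)\xi-c^*\xi^2,\qquad\xi(0)=1/b^*.\tag{A.2}
$$

With $\iota=\kappa-\sigma^2b^*-2c^*\xi$, differentiation in $\Gamma$ gives

$$\xi_\Gamma'=\iota\xi_\Gamma+\sigma^2\rho^2/2,\qquad\xi_{\Gamma\Gamma}'=\iota\xi_{\Gamma\Gamma}-2c^*\xi_\Gamma^2.$$

Both derivatives start at zero, so $\xi_\Gamma>0$ and $\xi_{\Gamma\Gamma}\le0$. Since $\dot\Gamma>0$, we get $\dot b=\dot\xi/\xi^2>0$.

(a) As $\Gamma\to\infty$, $\xi$ increases toward a root of order $\sqrt\Gamma$. Its speed is at least $\Gamma/A$ until it reaches half of that root. Thus $b^*-b_p(\tau)$ is of exact order $\sqrt{1-p}$, and $\dot b_p$ is unbounded.

(b) Now $\Gamma=-1-1/(q-1)$, and explosion means that $\xi$ reaches zero. The hitting time is strictly increasing in $q$ where it is finite. It tends to zero as $q\downarrow1$, and it is infinite for $q\ge q_0$. This and continuous dependence on $q$ give the claims on $q^*$, as well as $b_q(\tau)\to-\infty$ as $q\downarrow q^*(\tau)$. Moreover,

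$$
-\ddot b=\frac{2\dot\xi^2}{\xi^3}-\frac{\ddot\xi}{\xi^2}\ \ge\ \frac{2\dot\xi^2}{\xi^3}+\frac{2\xi_\Gamma}{\xi^2(q-1)^3}.
$$

So $b_q$ is strictly concave, increasing and bounded above in $q$. The claim on $\dot b_q$ follows.

(c) The first term in the last display gives the first bound. Since $0<\xi\le1/b^*$, the coefficient $\iota$ is bounded and $\xi_\Gamma\ge\tau/A$. As $\pi_q^2=\sigma^2\rho^2/(\xi^2(q-1)^2)$, the second term gives

$$\pi_q^2/|\ddot b_q|\le A(q-1)/\tau.$$

This proves the second bound when $q-1\le A_0\tau$, for any fixed $A_0$.

If $A_0$ is large and $q-1>A_0\tau$, then $\xi(\tau)$ is bounded away from zero. For $\tau$ below a small $\tau_0$, this follows from $|\xi'|\le A(1+1/(q-1))$. For $\tau\ge\tau_0$, it follows from $q\ge q_0$ and monotonicity in $q$. In this case the left side of the second bound is at most

$$A\min\Big\{\frac{q-1}\tau,\frac v{(q-1)^2}\Big\}\le Av^{1/3}\tau^{-2/3}.\qquad∎$$

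**Proposition A.2.** *Let $X$ be a nonnegative wealth process on $[\vartheta,T]$, where $\vartheta$ is a stopping time. Evaluate $a$ and $b$ at $T-\vartheta$.*

*(a) For $0<p<1$, $\mathbb E_\vartheta X_T^p\le X_\vartheta^pe^{a_p+b_pv_\vartheta}$. Equality holds if the stock proportion is $\pi_p(T-t)$.*

*(b) If $X$ is bounded, $\vartheta\ge t_0$ and $q>q^*(T-t_0)$, then $\mathbb E_\vartheta X_T^q\ge X_\vartheta^qe^{a_q+b_qv_\vartheta}$.*

*(c) With $\Xi_t=\exp\big(b^*v_t+\kappa\theta b^*(T-t)\big)$, we have $\mathbb E_\vartheta X_T\le X_\vartheta\Xi_\vartheta$.*

*Proof.* By adding a constant that later tends to zero, we may assume $X>0$, with stock proportion $\pi$. For any $p\ne1$, Itô's formula and (2.1) show that $X_t^p\exp(a_p(T-t)+b_p(T-t)v_t)$ has relative drift

$$
\tfrac12p(p-1)\,v_t\,(\pi_t-\pi_p(T-t))^2.\tag{A.3}
$$

In (a), the process is a nonnegative supermartingale. By (F2), it is a martingale if $\pi=\pi_p$. In (b), it is a bounded submartingale. For (c), $X\Xi$ has relative drift $-c^*v$ for every $\pi$, and $\Xi_T\ge1$. ∎

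**Proposition A.3.** *We have $1<n_u<\infty$, and (3.3) holds.*

*Proof.* The optimal unconstrained proportion is $\pi_\gamma(T-t)$ (Kraft, 2005). Let

$$Z^u=\mathcal E\Big(\int\sqrt{v_t}\,\big(-\lambda\,dW^1_t+\sigma\bar\rho\,b_\gamma(T-t)\,dW^2_t\big)\Big).$$

By (A.3), both $(Y^*)^\gamma e^{a_\gamma+b_\gamma v}$ and $Y^*Z^u$ are multiples of the same stochastic exponential. Hence

$$
U'(Y_T^*)=x_0^{\gamma-1}e^{a_\gamma(T)+b_\gamma(T)v_0}\,Z_T^u.\tag{A.4}
$$

It remains to show $\mathbb P(Z_T^u>z)=z^{-n_u+o(1)}$.

Write $B=-2f'/(\sigma^2f)$, where

$$f''+\mu f'+\sigma^2w^2f/4=0,\qquad f(0)=1,\quad f'(0)=0.$$

Explosion occurs at the first zero of $f$. For $n=1$, we have $f\equiv1$. For large $n$, $\mu\le0$ on a fixed initial interval, so the explosion time tends to zero. Thus $1<n_u<\infty$. Zeros of $f$ in time are simple, so a zero before $T$ would persist for smaller $n$. At $n=n_u$ the first zero is therefore $T$, with $f'(T)<0$.

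For $1\le n<n_u$, Itô's formula and (F2) give

$$\log\mathbb E(Z^u_T)^n=-\frac2{\sigma^2}\Big(v_0\frac{f'(T)}{f(T)}+\kappa\theta\log f(T)\Big).$$

Since $f(T)$ is analytic in $n$, this is asymptotic to $A(n_u-n)^{-j}$ for an integer $j\ge1$.

We apply Criterion II of Benaim and Friz (2008), which is Theorem 8(ii) in the arXiv version. If a log moment generating function blows up like a negative power at its finite right critical exponent $n_u$, then the logarithm of the right tail at $x$ is asymptotic to $-n_ux$. The left tail plays no role in this statement. Applied to $\log Z_T^u$, it proves the claim. ∎

## Appendix B. Proofs of the main results

We first justify concavification (Lemma B.1). We then bound $\mathcal V(\varepsilon)-\mathcal V(0)$ from above (Lemma B.2) and construct a trade with the same exponent (Lemmas B.3–B.5).

Taking $q=q_0$ in (2.2) shows that $\chi_T>0$. Also $\chi(\psi,\tau)\le1/q^*(\tau)$, so left-continuity gives

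$$
0<\chi_T\le1/q^*(T)<1.\tag{B.1}
$$

For $M>0$ and $k=k(M)$, let $\widehat U_M$ be the concave envelope of $U-M1_{[0,K)}$. It is affine on $[k,K]$ with slope $U'(k)$. It agrees with $U-M1_{[0,K)}$ outside $(k,K)$. Put

$$\Delta(M)=\sup_{X\in\mathcal X}\mathbb E\,\widehat U_M(X_T)-\mathcal V(0)\ \ge0.$$

By Proposition A.2(c), terminal wealths are bounded in $L^1$. The positive parts of their utilities are therefore uniformly integrable. By (F3) and Fatou's lemma, the supremum is attained. For the same reason, portfolio insurance has a solution $X^0$, and $X^0\ge K$ at all times by (F2).

**Lemma B.1.** *The maximizer $X^{(M)}_T$ is unique and a.s. avoids $(k,K)$. The function $\varepsilon(M)=\mathbb P(X^{(M)}_T<K)$ is continuous and nonincreasing. The wealth $X_T^{(M)}$ is the unique solution to (PC) at level $\varepsilon(M)$, and*

$$
\Delta(M')\ge\Delta(M)-(M'-M)\,\varepsilon(M)\qquad\text{for all }M'>0.\tag{B.2}
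$$

*Proof.* Write $\widehat U=\widehat U_M$ and $y=U'(k)$.

**Step 1. No mass in $(k,K)$.** Suppose a maximizer $X$ has $\mathbb P(k<X_T<K)>0$. For a small $\delta>0$, the events

$$E_h=\{k+\delta\le X_{T-h}\le K-\delta,\ \ \delta\le v_{T-h}\le1/\delta\}$$

satisfy $\liminf_{h\downarrow0}\mathbb P(E_h)>0$.

On $E_h$, replace the strategy after $T-h$ by holding the amount $(hv_t)^{-1/2}$ in the stock. Stop when $|W^1_t-W^1_{T-h}|=\delta\sqrt h/2$ or when $v$ leaves $(\delta/2,2/\delta)$. For small $h$, wealth stays in $[k,K]$. Until stopping, its drift is at least $\lambda\sqrt{\delta/(2h)}$. The probability of $E_h$ with no stopping before $T$ is bounded away from zero, by Brownian scaling and the continuity of $v$. Optimality of $X$ therefore requires

$$
\mathbb E\big[\widehat U(X_T)-\widehat U(X_{T-h});E_h\big]\ge\sqrt h/A.\tag{B.3}
$$

Let $R=Z_T/Z_{T-h}$. By (F2), the left side of (B.3) is at most $\mathbb E[J;E_h]$, where

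$$J=\widehat U(X_T)-\widehat U(X_{T-h})-yR\,(X_T-X_{T-h}).$$

On $E_h$, concavity gives $J\le y|1-R|\,|X_T-X_{T-h}|$. Moreover, $\widehat U(x)-yRx$ is maximized at a point no larger than $K(1+R^{-1/(1-\gamma)})$. Applying the same concavity bound at that point, we obtain

$$J\le A\,|1-R|\,\big(1+R^{-1/(1-\gamma)}\big)\min\{1,|X_T-X_{T-h}|\}.$$

By (F1), each fixed real moment of $R$ is bounded as $h\downarrow0$, and $\|1-R\|_{L^4}=O(\sqrt h)$. The last factor tends to zero in $L^2$. Hölder's inequality bounds $\mathbb E[J;E_h]$ by $o(\sqrt h)$, contradicting (B.3).

**Step 2. Uniqueness and optimality.** The average of two maximizers is a maximizer. Wherever the two differ, both must lie in $[k,K]$, and then their average lies in $(k,K)$. By Step 1, they agree.

Step 1 also shows that $X^{(M)}_T$ is the unique maximizer of $\mathbb E[U(X_T)-M1_{\{X_T<K\}}]$. This gives the statement on (PC). Using $X^{(M)}$ as a competitor for $M'$ gives (B.2), and (B.2) implies monotonicity.

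**Step 3. Continuity.** Let $M_j\to M$, $X_j=X_T^{(M_j)}$ and $X=X_T^{(M)}$. Let $\Pi$ be the projection onto $[k,K]$. It suffices to argue along subsequences, and we may assume that $\mathbb E\,\Pi X_j$ converges.

Since $|\widehat U_{M_j}-\widehat U|\le|M_j-M|$, the sequence $X_j$ is maximizing for $\widehat U$. Hence the nonnegative variables

$$\widehat U\big((X_j+X)/2\big)-\big(\widehat U(X_j)+\widehat U(X)\big)/2$$

tend to zero in $L^1$, and a.s. along a subsequence. Strict concavity outside $[k,K]$ gives $X_j-\Pi X_j\to X-\Pi X$ a.s.

By (F3) and uniqueness, forward convex combinations of the $X_j$ converge a.s. to $X$. The same combinations of the $\Pi X_j$ then converge to $\Pi X$. So $\mathbb E\,\Pi X_j\to\mathbb E\,\Pi X$. Finally, Step 1 and $k(M_j)\to k$ give

$$K-\mathbb E\,\Pi X_j=(K-k)\,\varepsilon(M_j)+o(1),$$

while $K-\mathbb E\,\Pi X=(K-k)\,\varepsilon(M)$. ∎

**Lemma B.2.** *For each $\chi'\in(0,\chi_T)$ there is $A$ such that $\mathcal V(\varepsilon)-\mathcal V(0)\le A\varepsilon^{\chi'}$ for all $\varepsilon\in[0,1]$.*

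*Proof.* **Step 1. Choice of powers.** For each $s\in[0,T]$ there are $p\in\mathcal P$ and $q=p/\chi'>1$ such that

$$\frac{b_p(T-s)-\chi'b_q(T-s)}{1-\chi'}<\psi(s),$$

where $\psi(0)=\infty$. For $0<s<T$, take a pair whose minimum in the definition of $\chi$ exceeds $\chi'$, and increase $q$ to $p/\chi'$. This only increases the second entry of the minimum. For $s\in\{0,T\}$, take $p$ close to one and use (B.1).

By continuity and compactness, there are a partition $0=t_0<\dots<t_I=T$ and pairs $(p_i,q_i)$ with ratio $\chi'$ such that

$$\beta_i:=\frac{b_{p_i}(T-t_i)-\chi'b_{q_i}(T-t_i)}{1-\chi'}<\psi(t_{i+1}).$$

**Step 2. A random grid.** Set $T_0=0$. Let $T_{j+1}$ be the first time after $T_j$ at which $(v,\log Z)$ has moved a Euclidean distance of one, capped at $T$. Let $N=\#\{j:T_j<T\}$.

Then $N-1$ is at most the sum of the squared increments of $(v,\log Z)$ along the grid. The martingale part of this sum is controlled by Burkholder's inequality, and the drift part by its squared total variation. By (F1), $N$ has all moments.

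For $j<N$, define $i(j)$ by $T_j\in[t_{i(j)},t_{i(j)+1})$. Hölder's inequality and (F1) give

$$
\mathbb E\sum_{j<N}e^{\beta_{i(j)}v_{T_j}}\le\mathbb E\Big[N\max_i\sup_{t\le t_{i+1}}e^{\beta_iv_t}\Big]<\infty.\tag{B.4}
$$

None of these quantities depends on the strategy.

**Step 3. Excursions.** Let $X$ be feasible for (PC), and put $C=X-K$. Let $T_j^0$ be the first zero of $C$ at or after $T_j$, capped at $T$. Define

$$C^j_t=C_{t\wedge T^0_{j+1}}-C_{t\wedge T^0_j}.$$

If $T_j^0\ge T_{j+1}$, then $C^j\equiv0$. Otherwise, $C^j$ is zero until $T_j^0$ and then follows $C$ until $T^0_{j+1}$. In both cases $C^j$ is a wealth process with $C^j_{T_j}=0$ and $C^j\ge-K$, and it does not change sign after $T_{j+1}$. At most one $C^j_T$ is nonzero, and that one equals $C_T$.

With $i=i(j)$, put $G_j=((C^j_T)^+)^{p_i}$ and $L_j=((C^j_T)^-)^{q_i}$. The process $X$ stopped at $T_0^0$ stays at or above $K$. Since $p_i\in\mathcal P$, we have $U(K+x)-U(K)\le Ax^{p_i}$ for $x\ge0$. Therefore

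$$
\mathbb E\,U(X_T)\le\mathcal V(0)+A\,\mathbb E\sum_{j<N}G_j,\qquad\mathbb E\sum_{j<N}L_j\le A\varepsilon.\tag{B.5}
$$

**Step 4. Gains against losses.** Let $c_j=\mathbb E_{T_j}(C^j_{T_{j+1}})^-$. The process $C^j$ is a $\mathbb Q$-supermartingale, and $Z_{T_{j+1}}/Z_{T_j}\in[1/e,e]$. Thus

$$\mathbb E_{T_j}(C^j_{T_{j+1}})^+\le e^2c_j.$$

Apply Proposition A.2 at $T_{j+1}$ to the positive and negative parts of $C^j$. Jensen's inequality and the monotonicity of $b$ in $\tau$ then give

$$
\mathbb E_{T_j}G_j\le A\,c_j^{p_i}e^{b_{p_i}(T-t_i)v_{T_j}},\qquad
\mathbb E_{T_j}L_j\ge A^{-1}c_j^{q_i}e^{b_{q_i}(T-t_i)v_{T_j}}.
$$

Eliminating $c_j$ yields

$$\mathbb E_{T_j}G_j\le A\,\big(\mathbb E_{T_j}L_j\big)^{\chi'}\big(e^{\beta_iv_{T_j}}\big)^{1-\chi'}.$$

Sum over $j$ and take expectations. Hölder's inequality, (B.4) and (B.5) finish the proof. ∎

**Lemma B.3.** *For every $\delta\in(0,T)$, $\mathbb P(X^0_\delta=K)>0$. On this event $X^0=K$ on $[\delta,T]$.*

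*Proof.* The process $C=X^0-K$ is a nonnegative $\mathbb Q$-supermartingale, so zero is absorbing. Suppose that $C_\delta>0$ a.s. Then $C>0$ on $[0,\delta]$, and we can define

$$\Lambda_t=\mathbb E_t\big[U'(X^0_T)\,C_T\big]/C_t,\qquad t\le\delta.$$

Proposition A.2(c) gives $0\le\Lambda\le U'(K)\,\Xi$. Since $\mathcal V(0)\ge U(x_0)>U(K)$, the variable $C_T$ is not a.s. zero. So $\mathbb E\Lambda_\delta>0$.

Let $D$ be the wealth process with $D_0=1$ and constant stock proportion $-m$. Let $\vartheta_j$ be the first time that $C\le1/j$ or $D\ge j$, capped at $\delta$. Almost surely, $\vartheta_j=\delta$ for large $j$.

For small $|\eta|$, follow $C+\eta(D-1)$ until $\vartheta_j$, and invest proportionally to $C$ afterwards. This gives the insured terminal wealth

$$K+C_T\big(1+\eta(D_{\vartheta_j}-1)/C_{\vartheta_j}\big).$$

The coefficient of $\eta$ inside the bracket is bounded, and $C_T$ is integrable. We may therefore differentiate expected utility at $\eta=0$, which gives

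$$\mathbb E\Lambda_{\vartheta_j}=\mathbb E[\Lambda_{\vartheta_j}D_{\vartheta_j}]\le U'(K)\,\mathbb E[\Xi_{\vartheta_j}D_{\vartheta_j}].$$

By (F2), $\Xi_tD_t\exp(c^*\int_0^tv)/\Xi_0$ is the density process of a measure $\mathbb P^m$. In particular, the variables $\Xi_{\vartheta_j}D_{\vartheta_j}$ are uniformly integrable. Fatou's lemma yields

$$0<\mathbb E\Lambda_\delta\le U'(K)\,\Xi_0\,\mathbb E^{\mathbb P^m}e^{-c^*\int_0^\delta v_t\,dt}.$$

Under $\mathbb P^m$, the drift of $v$ is $\kappa\theta+\kappa_mv$, where $\kappa_m=m\sigma|\rho|+\sigma^2b^*-\kappa$. By Itô's formula, the last expectation is at most $e^{-f(\delta)v_0}$, where

$$f'=c^*+\kappa_mf-\sigma^2f^2/2,\qquad f(0)=0.$$

As $m\to\infty$, $f(\delta)\to\infty$. This is a contradiction. ∎

The next lemma constructs the portfolio that is sold. It must be bounded, so we let its power change with the state. The function $\Phi$ in the proof is a regularized Hopf-type envelope.

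**Lemma B.4.** *Fix $s\in(0,T)$ and $q>q^*(T-s)$, and put $\zeta=\dot b_q(T-s)$. For large $m$ there is a number $d_m=e^{-\zeta m-o(m)}$ with the following property. On $\{m\le v_s\le m+1\}$, some wealth process $D^-$ on $[s,T]$ satisfies*

$$
D^-_s=d_m,\qquad0\le D^-\le K/2,\qquad\mathbb E_sD^-_T\le e^{(b_q(T-s)-q\zeta)m+o(m)}.
$$

*The error terms are deterministic.*

*Proof.* **Step 1. The strategy.** For $t<T$, $z\in\mathbb R$ and $v>0$, let

$$\Phi(t,z,v)=\max_{\ell>q^*(T-t)}\big\{\ell z+b_\ell(T-t)\,v-\ell^2\big\}.$$

By Proposition A.1(b) and the implicit function theorem, the maximizer $\ell=\ell(t,z,v)$ is interior, unique and smooth. We have $\Phi_t=-vb_\ell'$, $\Phi_z=\ell$ and $\Phi_v=b_\ell$. The Hessian in $(z,v)$ is

$$\frac1{2+v|\ddot b_\ell|}\begin{pmatrix}1&\dot b_\ell\\\dot b_\ell&\dot b_\ell^2\end{pmatrix}.$$

Start a wealth process $D$ at $D_s=e^{-\zeta m}$. Use the stock proportion $\pi_\ell(T-t)$ with $\ell=\ell(t,\log D_t,v_t)$. For large constants $L,L'$, stop trading as soon as

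$$v_t=Lm,\qquad\log D_t=-Lm,\qquad\text{or}\qquad\log D_t=L'\sqrt m.$$

The coefficients are locally Lipschitz and $v>0$, so $D$ is well defined on $[s,T)$. It is a bounded $\mathbb Q$-martingale, and hence extends to a wealth process on $[s,T]$.

**Step 2. The drift.** By (A.3), before stopping, the relative drift of $\exp\Phi(t,\log D_t,v_t)$ is

$$
\kappa\theta b_\ell+\frac v2\cdot\frac{\pi_\ell^2+2\sigma\rho\pi_\ell\dot b_\ell+\sigma^2\dot b_\ell^2}{2+v|\ddot b_\ell|}
\ \le\ \kappa\theta b_\ell+\frac{\sigma^2\dot b_\ell^2}{|\ddot b_\ell|}+\pi_\ell^2\min\Big\{\frac1{|\ddot b_\ell|},v\Big\}.
$$

By (A.1), Feller's condition and $b_\ell\le0$, the first two terms on the right sum to at most $\sigma^2b^*/2$. By (A.1) again, the integral of the drift up to the stopping time is at most $Am^{1/3}$.

At time $s$, we use $b_\ell\le0$, $v_s\ge m$ and concavity to get

$$\Phi(s,-\zeta m,v_s)\le m\max_\ell\{b_\ell(T-s)-\ell\zeta\}=\big(b_q(T-s)-q\zeta\big)m.$$

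**Step 3. Boundary values.** At the upper boundary $z=L'\sqrt m$, the choice $\ell=z/2$ gives

$$\Phi\ge z^2/4+b_{q_0}(T)Lm\ge z,$$

provided $L'$ is large relative to $L$. If trading never stops before $T$, fix any $\ell>1$, let $t\uparrow T$, and then let $\ell\downarrow1$. This gives $\liminf\Phi\ge\log D_T-1$.

The process $\exp(\psi_\infty(v_t-\kappa\theta t))$ is a positive local martingale. So $v$ reaches $Lm$ with conditional probability at most $Ae^{-\psi_\infty(L-1)m}$. Step 2 and Fatou's lemma now give

$$\mathbb E_sD_T\le e^{(b_q(T-s)-q\zeta)m+Am^{1/3}}+e^{-Lm}+Ae^{L'\sqrt m-\psi_\infty(L-1)m}.$$

Choose $L$ so large that the first term dominates, and put $D^-=\frac K2e^{-L'\sqrt m}D$. ∎

**Lemma B.5.** *As $M\to\infty$, $\Delta(M)\ge M^{1-n_c-o(1)}$.*

*Proof.* Fix $0<\delta<s<T$. Write $\psi=\psi(s-\delta)$, and evaluate $b$ at $T-s$.

**Step 1. Matching the powers.** We claim that there are $p\in\mathcal P$ and $q>q^*(T-s)$ such that, with $\zeta=\dot b_q$,

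$$
\frac{\psi-b_p}p=\frac{\psi-b_q}q,\qquad\zeta\le\dot b_p,\qquad(p-\gamma^+)(\dot b_p-\zeta)=0.\tag{B.6}
$$

By Proposition A.1, the equation $\dot b_{q(p)}=\dot b_p$ defines a continuous curve. Consider $(\psi-b_p)/p-(\psi-b_q)/q$ along it. Along some sequence $p\uparrow1$, we have $q(p)\to q^*(T-s)$, so this difference tends to $-\infty$.

If $\gamma<0$, the difference tends to $+\infty$ as $p\downarrow0$. If $\gamma>0$, continue the curve from $(\gamma,q(\gamma))$ by keeping $p=\gamma$ and letting $q\to\infty$. The difference then has a positive limit. In both cases the intermediate value theorem gives (B.6).

For this pair, the two entries in the definition of $\chi$ coincide. Hence $p/q\le\chi(\psi,T-s)$.

**Step 2. The long position.** Let $D^+$ start from one at time $s$ and use the proportion $\pi_p(T-t)$. We work on $\{m\le v_s\le m+1\}$ and use the tilting argument from the Gärtner–Ellis theorem.

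Under the conditional measure with density proportional to $(D_T^+)^p$, Proposition A.2(a) bounds the mean of $(D_T^+)^h$ by $Ae^{(b_{p+h}-b_p)m}$ for small $|h|$. Fix $\eta>0$. By Markov's inequality with both signs of $h$, the event

$$\{|\log D_T^+-\dot b_pm|\le\eta m\}$$

has tilted probability tending to one. Its $\mathbb P_s$-probability is therefore at least $\frac12e^{(b_p-p\dot b_p-\eta)m}$.

We have $U(K+x)-U(K)\ge A^{-1}\min\{x,x^{\gamma^+}\}$ for $x>0$. On the above event and for large $m$, it follows that

$$U(K+d_mD_T^+)-U(K)\ge A^{-1}e^{(\gamma^+(\dot b_p-\zeta)-2\eta)m}.$$

By (B.6), $\gamma^+(\dot b_p-\zeta)=p(\dot b_p-\zeta)$. Since $\eta$ is arbitrary,

$$\mathbb E_s\big[U(K+d_mD_T^+)-U(K)\big]\ge e^{(b_p-p\zeta)m-o(m)}.$$

**Step 3. The combined trade.** By Lemma B.3 and (F1), the event

$$\{X^0_\delta=K,\ m\le v_s\le m+1\}$$

has probability at least $e^{-\psi m-o(m)}$. On this event, add $d_mD^+-D^-$ to $X^0$ from time $s$ on. The trade costs nothing, and wealth stays at least $K/2$.

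For large $M$, $\widehat U_M$ is Lipschitz on $[K/2,\infty)$ with constant $U'(k(M))\le AM$. Put $\nu=\zeta+(\psi-b_p)/p>0$. By (B.6),

$$b_p-p\zeta=\psi-p\nu,\qquad b_q-q\zeta=\psi-q\nu.$$

Step 2 and Lemma B.4 show that the conditional gain in $\widehat U_M$ is at least

$$e^{\psi m}\big(e^{-p\nu m-o(m)}-AMe^{-q\nu m+o(m)}\big).$$

Take $m=(1+\eta)\log M/((q-p)\nu)$. The second term is then negligible, and

$$\Delta(M)\ge M^{-(1+\eta)p/(q-p)-o(1)}.$$

Let $\eta\downarrow0$ and use $p/q\le\chi(\psi(s-\delta),T-s)$. The function $\chi$ is continuous in its first argument, because for $\psi'\ge\psi$,

$$1\le\frac{\chi(\psi',\tau)}{\chi(\psi,\tau)}\le\frac{\psi'-b^*}{\psi-b^*}.$$

We may therefore let $\delta\downarrow0$ and take the infimum over $s$. Since $\chi_T/(1-\chi_T)=n_c-1$, the lemma follows. ∎

*Proof of Theorem 2.1.* By (B.1), $1<n_c<\infty$. Lemmas B.1 and B.2 give

$$\Delta(M)\le\sup_{\varepsilon\ge0}\big(A\varepsilon^{\chi'}-M\varepsilon\big)\le AM^{-\chi'/(1-\chi')}$$

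for every $\chi'<\chi_T$. Together with Lemma B.5, this shows $\Delta(M)=M^{1-n_c+o(1)}$.

Apply (B.2) with $M'=M/2$ and with $M'=M^{1+\eta}$:

$$\frac{\Delta(M)-\Delta(M^{1+\eta})}{M^{1+\eta}}\le\varepsilon(M)\le\frac{2\Delta(M/2)}M.$$

Since $\eta>0$ is arbitrary, $\varepsilon(M)=M^{-n_c+o(1)}$.

Thus $\varepsilon(M)$ is continuous, positive and nonincreasing, and it tends to zero. Every small $\varepsilon$ equals $\varepsilon(M)$ for some $M$, so Lemma B.1 gives existence, uniqueness and the absence of mass in $(k_\varepsilon,K)$. Every Lagrange multiplier satisfies $\varepsilon(M_\varepsilon)=\varepsilon$, and hence $M_\varepsilon\to\infty$. Both parts of (2.3) now follow, since

$$\mathcal V(\varepsilon)-\mathcal V(0)=\Delta(M_\varepsilon)+M_\varepsilon\varepsilon.$$

As $g(k_\varepsilon)=M_\varepsilon$, the threshold $k_\varepsilon$ has the form (2.4). It bounds the stated quantiles and the tail mean from above.

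For the lower bound, note that $(1-h)X^\varepsilon+hX^0$ is feasible for (PC) for $0\le h\le1$. Optimality and monotone convergence of the difference quotients give

$$\mathbb E\big[U'(X_T^\varepsilon)(X_T^0-X_T^\varepsilon)\big]\le0.$$

Therefore

$$\mathbb E\big[U(X_T^\varepsilon)+U'(X_T^\varepsilon)(X_T^0-X_T^\varepsilon)-U(X_T^0)\big]\le\mathcal V(\varepsilon)-\mathcal V(0).$$

The integrand is nonnegative by concavity. On $\{X_T^\varepsilon<K\}$ it is at least $g(X_T^\varepsilon)$, because $X_T^0\ge K$. Hence $X_T^\varepsilon>0$, and for $0<x<K$,

$$\mathbb P(X_T^\varepsilon\le x)\le\frac{\mathcal V(\varepsilon)-\mathcal V(0)}{g(x)}.$$

With (2.3) and $g(x)\sim Kx^{\gamma-1}$, this gives the lower bound in (2.4) for the quantiles. The tail mean follows from

$$
\tfrac12F_X^{-1}(\varepsilon/2)\le\mathrm{TM}_\varepsilon(X)\le F_X^{-1}(\varepsilon),\tag{B.7}
$$

which holds for every $X\ge0$. ∎

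## Appendix C. Explicit bounds for the two exponents

Rescale time by $\lambda\sigma$, and rescale $b$, $B$ and $\psi$ by $\sigma/\lambda$. This leaves $n_c$ and $n_u$ unchanged. We may thus assume $\lambda=\sigma=1$, with mean-reversion rate $\omega=\kappa/(\lambda\sigma)$. Write $\varrho=|\rho|$, so that $2\omega\varrho>1$.

*Proof of Proposition 3.1.*

**Part 1. Long horizons.** For $x<1/\varrho$, put

$$
\Gamma(x)=\frac{x(2\omega-x)}{(1-\varrho x)^2}.\tag{C.1}
$$

The point $x$ is a rest point of (2.1) exactly when $p/(1-p)=\Gamma(x)$. The function $\Gamma$ increases from $0$ to $\infty$ on $[0,1/\varrho)$. At $\underline x=-\varrho/\bar\rho^2$, it equals $-(2\omega\varrho\bar\rho^2+\varrho^2)<-1$. Since $\gamma/(1-\gamma)>-1$, the limit $x_u=\lim_{\tau\to\infty}b_\gamma(\tau)$ exists and lies in $(\underline x,1/\varrho)$.

Define

$$\Theta(n,x)=\sqrt{n(n-1)(1+\bar\rho^2x^2)}-(\omega-n\varrho-n\bar\rho^2x).$$

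Then $\Theta(n,x_u)$ is the limit of $w-\mu$ in (3.2). If it is positive and $n>1$, then $B\ge0$ and eventually $B'\ge(1+B^2)/A$. So $B$ explodes in finite time.

The function $n_u(T)$ is nonincreasing, and $\Theta$ is continuous. It therefore suffices to find $\bar n>1$ such that

$$
n_c(T)\ge\bar n\ \text{ for all }T,\qquad\Theta(\bar n,x_u)>0.\tag{C.2}
$$

Take $x\in(0,1/\varrho)$ with $x\ge x_u$, and let $x'=-1/(\bar\rho^2x)$. The function

$$H(x)=2\omega-x+\frac{(1-\varrho x)^2}x=2(\omega-\varrho)+\frac1x-\bar\rho^2x$$

satisfies $H(x')=H(x)>0$. The powers with rest points $x$ and $x'$ are

$$p=\frac{2\omega-x}{H(x)}\in\mathcal P,\qquad q=\frac{2\omega-x'}{H(x')}>1.$$

At all times, $b_p\le x$, $b_q\ge x'$ and $\psi\ge2\omega$. Thus $\chi_T\ge(2\omega-x)/(2\omega-x')$, that is,

$$n_c(T)\ge N(x):=\frac{1+2\omega\bar\rho^2x}{1+\bar\rho^2x^2}>1.$$

Let $n_1=\frac12+\sqrt{\frac14+\omega^2\bar\rho^2}$. Then $n_1(n_1-1)=\omega^2\bar\rho^2$ and $N(\omega/n_1)=n_1$.

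*Case 1: $n_1\ge\omega\varrho$ and $x_u\le\omega/n_1$.* Letting $x\to\omega/n_1$ gives $n_c\ge n_1$. The function $\Theta(n_1,\cdot)$ is strictly convex. It vanishes at $\underline x$, where its derivative is $\bar\rho^2(n_1-\omega\varrho)\ge0$. Since $x_u>\underline x$, (C.2) holds with $\bar n=n_1$.

*Case 2: $x_u>\omega/n_1$.* Take $\bar n=N(x_u)$. The inequality $xN(x)\ge\omega$ is equivalent to $x+\omega\bar\rho^2x^2\ge\omega$, which holds for $x\ge\omega/n_1$. As $\varrho x_u<1$,

$$\Theta(\bar n,x_u)>\bar n\varrho^2x_u+\bar n\bar\rho^2x_u-\omega=\bar nx_u-\omega\ge0.$$

*Case 3: $n_1<\omega\varrho$.* Here $\omega\varrho>1$, and $\bar n:=\omega^2/(2\omega\varrho-1)$ lies in $(1,\omega\varrho)$. The point $x''=-\omega/(\omega\varrho-1)$ has $\Gamma(x'')=-\bar n$. It is thus a rest point for $q=\bar n/(\bar n-1)$. Letting $p\uparrow1$ gives

$$\chi_T\ge\min\Big\{1-\frac1{\bar n},\ \frac{2\omega-1/\varrho}{2\omega-x''}\Big\}=\min\Big\{1-\frac1{\bar n},\ 1-\frac1{\omega\varrho}\Big\}.$$

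So $n_c\ge\bar n$. Expanding both sides shows that

$$\bar n(\bar n-1)(1+\bar\rho^2x^2)-(\omega-\bar n\varrho-\bar n\bar\rho^2x)^2=\bar\rho^2(\omega-\bar n\varrho)^2(x-x'')^2,$$

where $\omega-\bar n\varrho>0$. Since $\Gamma(x_u)>-1>\Gamma(x'')$, we have $x_u\ne x''$. Hence $\Theta(\bar n,x_u)>0$.

This proves (C.2) in all cases.

**Part 2. Short horizons.** On $[0,T]$ we have $b_\gamma=O(T)$ and $B\ge0$. Uniformly in $n\ge1$, (3.2) therefore gives

$$B'\le\frac{1+o(1)}2\big(B^2+2n\varrho B+n^2\big)\qquad(T\downarrow0).$$

Since

$$\int_0^\infty\frac{2\,dB}{B^2+2n\varrho B+n^2}=\frac{2\arccos\varrho}{n\bar\rho},$$

the bound on $n_u$ follows. Also $\arccos\varrho>\sin(\arccos\varrho)=\bar\rho$.

For $n_c$, take $s=\tau=T/2$, so that $\psi=\psi(s)\sim2/\tau$. We must show $1-\chi(\psi,\tau)\ge(1-o(1))\tau$. It is enough to consider pairs for which both entries of the minimum are at least $1-\tau$. For small $\tau$, such pairs have $|b_q(\tau)|\le3$. Uniformly over them,

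$$
1-\frac{\psi-b_p}{\psi-b_q}=(1+o(1))\,\frac\tau2\,\big(b_p+|b_q|\big).\tag{C.3}
$$

For either power, (2.1) can be written as

$$\Big(\frac{b_p}{1-\varrho b_p}\Big)'=\frac12\Big(\frac p{1-p}-\Gamma(b_p)\Big).$$

Both $p/(1-p)$ and $q/(q-1)$ are at least $1/\tau-1$. The term $\Gamma(b_q)$ is bounded, so integration gives

$$1-\frac1q=(1+o(1))\,\frac\tau2\Big(\frac1{|b_q|}+\varrho\Big).$$

Fix $\eta\in(0,\varrho)$. If $1/b_p(\tau)-\varrho\ge\eta$, then $\Gamma(b_p)$ is bounded on $[0,\tau]$ as well, and

$$1-p=(1+o(1))\,\frac\tau2\Big(\frac1{b_p}-\varrho\Big).$$

Otherwise we simply use $1-p\ge0$. In both cases,

$$
1-\frac pq=(1-p)+p\Big(1-\frac1q\Big)\ge(1-o(1))\,\frac\tau2\Big(\frac1{b_p}+\frac1{|b_q|}-\eta\Big).\tag{C.4}
$$

The final brackets in (C.3) and (C.4) sum to at least $4-\eta$, so one of them is at least $2-\eta$. As $\eta$ is arbitrary, $1-\chi_T\ge(1-o(1))T/2$. Hence $\limsup_{T\downarrow0}Tn_c(T)\le2$. ∎

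*Proof of Corollary 3.2.* By (3.3) and (B.7),

$$\mathrm{TM}_\varepsilon(Y_T^*)=\varepsilon^{\frac1{(1-\gamma)n_u}+o(1)}.$$

By (2.4) and (3.3), both $\mathbb P(Y_T^*\le k_\varepsilon)$ and $\mathbb P(Y_T^*\le k_\varepsilon/2)$ equal $\varepsilon^{n_u/n_c+o(1)}$. Theorem 2.1 now gives (3.4). The inequality in (3.5) follows from

$$\mathbb E(k_\varepsilon-X_T^\varepsilon)^+\le\varepsilon k_\varepsilon,\qquad\mathbb E(k_\varepsilon-Y_T^*)^+\ge\frac{k_\varepsilon}2\,\mathbb P(Y_T^*\le k_\varepsilon/2).$$

Finally, Proposition 3.1 gives $n_c>n_u$ for all large $T$ and $n_c<n_u$ for all small $T$. ∎
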